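# A Short Proof of Strong Convergence of a Self-Adaptive Inertial Subgradient Extragradient Method for Bilevel Equilibrium and Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Owolabi, Oyewole, Abass and Moshokoa for bilevel equilibrium and inclusion problems in Hilbert spaces. As in their work, the upper-level bifunction is strongly monotone, the lower-level one is pseudomonotone and of Lipschitz type, and the usual convexity and weak semicontinuity conditions hold. The inclusion is governed by the sum of a monotone Lipschitz operator and a maximal monotone operator, and a common solution is assumed to exist. We correct a misprint in their step size rule, without which the theorem fails. The proof treats the decrease of the distance to the solution as a penalty added to a coercive function. It needs no contraction estimate, no preliminary bound on the iterates and no auxiliary lemma on real sequences. It also allows the Lipschitz condition on the upper-level subgradients to be weakened to linear growth.

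**2020 Mathematics Subject Classifications:** 47J25, 47H05, 65K15, 90C33

**Key Words and Phrases:** Bilevel equilibrium problem, monotone inclusion, subgradient extragradient method, inertial technique, strong convergence

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Given $B:H\to H$ and $D:H\to 2^H$, the inclusion problem asks for a point $x$ with
$$0\in (B+D)x. \tag{1}$$
For monotone Lipschitz $B$ and maximal monotone $D$, Tseng [2] solved (1) by adding a correction to the forward-backward step. A self-adaptive version was studied by Gibali and Thong [3].

Next, let $f,g:H\times H\to\mathbb R$ vanish on the diagonal, and write
$$EP(g,C)=\{x\in C: g(x,y)\ge 0\ \ \forall y\in C\}.$$
The bilevel equilibrium problem asks for a point of
$$\Gamma=\{x\in EP(g,C): f(x,y)\ge 0\ \ \forall y\in EP(g,C)\}. \tag{2}$$
Yuying et al. [4] approached (2) by combining the extragradient method [5] with a step of hybrid steepest descent type [6]. Jolaoso et al. [7] added inertia, a self-adaptive step size and the half-space device of Censor et al. [8].

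In 2026, Owolabi et al. [1] inserted Tseng's step into the latter method. Their main result [1, Theorem 1] states that, under the assumptions discussed in Section 3, the iterates converge strongly to $P_\Omega x_0$, where
$$\Omega=\Gamma\cap(B+D)^{-1}(0)\neq\emptyset .$$

Their proof follows the customary pattern. A contraction estimate for the steepest descent step is used to bound the iterates. A normal cone argument turns the upper-level problem into a variational inequality. The proof then ends with a lemma on real sequences due to Saejung and Yotkaew [9], which packages the two-case argument of Maingé [10] and the lemma of Xu [11]. General theorems on hybrid steepest descent, such as [12, Theorem 2.17], likewise assume a Lipschitz operator and begin with boundedness.

Recent work on Halpern and viscosity iterations shortens the last stage. Barros et al. [13, Lemma 3.1] use a crossing argument. Sulaver [14, Lemma 2.2] absorbs the decrease of the distance, divided by the vanishing parameter, into the error term of the recursion. This is the closest argument to ours that we know. The absorption device has earlier versions in the literature on split feasibility problems, and we claim no credit for it. In both [13] and [14], the iterates are first shown to be bounded. In [14] this comes from a contraction estimate, and the lemma requires the error term to be bounded above.

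Our observation is that part of the quadratic term supplied by strong monotonicity can also be kept in the error term. The error is then governed by a coercive function plus a penalty, and the classical consistency argument for penalty methods applies to it directly. The resulting proof has the following features:

(i) The iterates are never shown to be bounded in advance. Coercivity bounds the only subsequence that has to be examined.

(ii) No contraction estimate is used. Linear growth of the upper-level subgradients suffices, and the restriction $\lambda<2\eta/c^2$ of [1] disappears.

(iii) We work with $f$ itself, so we need neither the convexity of the lower-level solution set nor its normal cone.

(iv) There is no division into cases and no auxiliary sequence lemma. The final recursion is solved by multiplying it out.

The estimates for the extragradient and Tseng steps in Lemmas 1 and 2 are standard (compare [1–3, 5, 7]), and we prove them in full. The simplification lies in Lemma 3 and the proof of Theorem 1.

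## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Definition 1.** Let $f:H\times H\to\mathbb R$.

(i) $f$ is *$\eta$-strongly monotone*, where $\eta>0$, if $f(x,y)+f(y,x)\le-\eta\|x-y\|^2$ for all $x,y\in H$.

(ii) $\partial_2f(x,y)$ is the set of $\sigma\in H$ such that $f(x,z)\ge f(x,y)+\langle\sigma,z-y\rangle$ for all $z\in H$.

**Definition 2.** An operator $A:H\to2^H$ is *monotone* if $\langle \xi-\xi',x-x'\rangle\ge0$ whenever $\xi\in Ax$ and $\xi'\in Ax'$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

We use only textbook facts [15]. Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, and $\|\cdot\|^2$ is convex and weakly lower semicontinuous. For maximal monotone $D$ and $r>0$, the resolvent $(I+rD)^{-1}$ is single-valued and defined on all of $H$.

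Expanding the squares gives
$$2\langle a-b,c-d\rangle=\|a-d\|^2-\|b-d\|^2+\|b-c\|^2-\|a-c\|^2. \tag{3}$$
If $\varphi$ is convex and $t$ minimizes $\varphi+\frac12\|w-\cdot\|^2$ over a convex set $Q$, then strong convexity gives
$$2\varphi(t)+\|w-t\|^2+\|t-y\|^2\le2\varphi(y)+\|w-y\|^2,\qquad y\in Q. \tag{4}$$

## 3. The Method

We now state the assumptions and the algorithm, and compare them with those of [1]. Throughout, $f(x,x)=g(x,x)=0$ for all $x\in H$, and
$$S=EP(g,C)\cap(B+D)^{-1}(0).$$

**Assumption 1.** The bifunction $f$ satisfies the following:

(i) $f$ is $\eta$-strongly monotone on $H$;

(ii) $f(x,\cdot)$ is weakly lower semicontinuous on $H$ for each $x\in C$;

(iii) the sets $\partial_2f(x,x)$ are nonempty, and there is $M>0$ such that $\|\sigma\|\le M(1+\|x\|)$ for all $x\in H$ and $\sigma\in\partial_2f(x,x)$.

**Assumption 2.** The bifunction $g$ satisfies the following:

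(i) $g(x,\cdot)$ is convex, weakly lower semicontinuous and subdifferentiable on $H$ for each $x\in H$;

(ii) $g(\cdot,y)$ is weakly upper semicontinuous on $H$ for each $y\in C$;

(iii) there are $a_1,a_2>0$ such that, for all $x,y,z\in H$,
$$g(x,z)-g(x,y)-g(y,z)\le a_1\|x-y\|^2+a_2\|y-z\|^2 .$$

**Assumption 3.**

(i) $B$ is monotone and $L$-Lipschitz with $L>0$, and $D$ is maximal monotone;

(ii) $\alpha_n,\epsilon_n\in(0,1)$ and $\delta_n\in[0,1)$ satisfy
$$\sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{1-\delta_n}\to0,\qquad \frac{\epsilon_n}{\alpha_n}\to0;$$

(iii) there is a point $p\in C\cap(B+D)^{-1}(0)$ such that
$$g(x,p)\le0\quad\forall x\in C,\qquad\qquad f(p,z)\ge0\quad\forall z\in S.$$

**Algorithm 1** ([1, Algorithm 5]).

**Step 0:** Choose $x_0,x_1\in H$, $\gamma_1,r_1,\lambda>0$ and $\mu,\theta,\rho\in(0,1)$. Put $n=1$.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\theta$ otherwise.

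**Step 2:** Compute
$$s_n=\arg\min_{y\in C}\Big\{\gamma_ng(w_n,y)+\tfrac12\|w_n-y\|^2\Big\},\qquad t_n=\arg\min_{y\in D_n}\Big\{\gamma_ng(s_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$
Here
$$D_n=\{x\in H:\langle w_n-\gamma_n\zeta_n-s_n,x-s_n\rangle\le0\},$$
and $\zeta_n\in\partial_2g(w_n,s_n)$ is chosen so that $C\subset D_n$. This is the optimality condition $w_n-\gamma_n\zeta_n-s_n\in N_C(s_n)$ for $s_n$, where $N_C$ is the normal cone.

**Step 3:** Compute $v_n=(I+r_nD)^{-1}(t_n-r_nBt_n)$ and $u_n=v_n-r_n(Bv_n-Bt_n)$.

**Step 4:** Choose $\sigma_n\in\partial_2f(u_n,u_n)$ and put
$$x_{n+1}=\delta_nw_n+(1-\delta_n)u_n-\alpha_n\lambda\sigma_n.$$
With
$$E_n=\|w_n-s_n\|^2+\|t_n-s_n\|^2,\qquad \Delta_n=g(w_n,t_n)-g(w_n,s_n)-g(s_n,t_n),$$
update the step sizes by
$$\gamma_{n+1}=\begin{cases}\min\Big\{\gamma_n,\dfrac{\mu E_n}{2\Delta_n}\Big\},&\Delta_n>0,\\[2mm] \gamma_n,&\text{otherwise,}\end{cases}\qquad r_{n+1}=\begin{cases}\min\Big\{r_n,\dfrac{\rho\|t_n-v_n\|}{\|Bt_n-Bv_n\|}\Big\},&Bt_n\ne Bv_n,\\[2mm] r_n,&\text{otherwise.}\end{cases} \tag{5}$$
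Increase $n$ by one and return to Step 1.

**Remark 1.** Formula (17) of [1] misplaces a parenthesis in $\mu E_n$ and has $+g(w_n,s_n)$ in $\Delta_n$. Rule (5) is the one actually used in the proofs of [1, Lemmas 7 and 8]. Example 1 below shows that the theorem is false for the printed rule.

**Remark 2.** The hypotheses of [1, Theorem 1] imply Assumptions 1–3, and *every* $p\in\Omega$ satisfies Assumption 3(iii). Three points need comment.

(a) In [1], the sets $\partial_2f(x,x)$ are nonempty, bounded and $c$-Lipschitz in $x$ for the Hausdorff metric. Comparing $\partial_2f(x,x)$ with $\partial_2f(0,0)$ gives Assumption 1(iii). The Lipschitz bound is printed as $c\|x-y\|^2$. By subdivision of the segment $[x,y]$, that version implies the usual one, so it is covered too.

(b) The conditions $\alpha_n\to0$ and $\delta_n\to\delta<1$ of [1] give $\alpha_n/(1-\delta_n)\to0$.

(c) Let $p\in\Omega$. Pseudomonotonicity of $g$ with respect to $EP(g,C)$ means that $g(\cdot,q)\le0$ on $C$ for every $q\in EP(g,C)$, so this holds for $q=p$. Also $f(p,\cdot)\ge0$ on $EP(g,C)\supset S$. The algorithm and proof in [1] take $g$ as the lower-level bifunction, as we do, but the definition of $\Gamma$ and Assumption 2(ii) there are printed with $EP(f,C)$. That reading is also covered: $p\in EP(f,C)$ gives $f(p,\cdot)\ge0$ on $C\supset S$, and the printed assumption gives $g(\cdot,p)\le0$ on $C$.

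## 4. Convergence Analysis

Let Assumptions 1–3 hold, fix $p$ as in Assumption 3(iii), and put
$$d_n=\|w_n-p\|^2-\|u_n-p\|^2,\qquad \beta_n=\frac{\lambda\alpha_n}{1-\delta_n}.$$
Thus $\beta_n\to0$.

**Lemma 1.** *The sequences $\{\gamma_n\}$ and $\{r_n\}$ have positive limits. Moreover, there is $\kappa>0$ such that, for all large $n$,*
$$\|t_n-y\|^2\le\|w_n-y\|^2-\kappa E_n+2\gamma_ng(s_n,y),\qquad y\in C, \tag{6}$$
$$d_n\ge\kappa\big(E_n+\|t_n-v_n\|^2\big),\qquad \|u_n-v_n\|\le\|t_n-v_n\|. \tag{7}$$

*Proof.* Both sequences are nonincreasing. Since $\Delta_n\le\max\{a_1,a_2\}E_n$ and $B$ is $L$-Lipschitz, (5) gives
$$\gamma_n\ge\min\Big\{\gamma_1,\frac{\mu}{2\max\{a_1,a_2\}}\Big\},\qquad r_n\ge\min\Big\{r_1,\frac\rho L\Big\}.$$
So the limits are positive, and $\gamma_n/\gamma_{n+1}$ and $r_n/r_{n+1}$ tend to $1$. Fix $0<\kappa<\min\{1-\mu,1-\rho^2\}$. By (5), for large $n$,
$$2\gamma_n\Delta_n\le(1-\kappa)E_n,\qquad \|u_n-v_n\|^2=r_n^2\|Bv_n-Bt_n\|^2\le(1-\kappa)\|t_n-v_n\|^2. \tag{8}$$

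For $y\in C\subset D_n$, inequality (4) reads
$$2\gamma_ng(s_n,t_n)+\|w_n-t_n\|^2+\|t_n-y\|^2\le2\gamma_ng(s_n,y)+\|w_n-y\|^2.$$
Since $t_n\in D_n$ and $\zeta_n\in\partial_2g(w_n,s_n)$, we also have, by (3),
$$E_n-\|w_n-t_n\|^2=2\langle w_n-s_n,t_n-s_n\rangle\le2\gamma_n\langle\zeta_n,t_n-s_n\rangle\le2\gamma_n\big(g(w_n,t_n)-g(w_n,s_n)\big).$$
Adding these two inequalities and using (8) gives (6).

Step 3 implies that
$$\xi_n:=\frac{t_n-u_n}{r_n}\in(B+D)v_n. \tag{9}$$
As $B+D$ is monotone and $0\in(B+D)p$, it follows from (3) and (8) that
$$0\le2\langle t_n-u_n,v_n-p\rangle\le\|t_n-p\|^2-\|u_n-p\|^2-\kappa\|t_n-v_n\|^2.$$
Combining this with (6) at $y=p$, where $g(s_n,p)\le0$, gives the first part of (7). The second part is contained in (8). ∎

**Lemma 2.** *If $d_n\to0$ and $u_n\rightharpoonup z$ along a subsequence, then $z\in S$.*

*Proof.* All limits are taken along the subsequence. By (7), the distances between $w_n,s_n,t_n,v_n,u_n$ tend to zero. Hence all five converge weakly to $z$, and $z\in C$ because $s_n\in C$. For $y\in C$, (6) gives
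$$2\gamma_ng(s_n,y)\ge\|t_n-y\|^2-\|w_n-y\|^2\to0.$$
Since $\inf\gamma_n>0$, Assumption 2(ii) yields $g(z,y)\ge\limsup g(s_n,y)\ge0$. Thus $z\in EP(g,C)$.

Now fix $r\in(0,1/L)$ and put $v=(I+rD)^{-1}(z-rBz)$, so that
$$\xi:=\frac{z-v}r-(Bz-Bv)\in(B+D)v.$$
By (9) and monotonicity, $\langle\xi_n-\xi,v_n-v\rangle\ge0$. Since $\xi_n\to0$ and $v_n\rightharpoonup z$, we obtain
$$0\ge\langle\xi,z-v\rangle\ge\Big(\frac1r-L\Big)\|z-v\|^2.$$
Hence $v=z$ and $\xi=0$, that is, $0\in(B+D)z$. ∎

The next lemma says that $d_n/\beta_n$ acts as a penalty for the constraint $u_n\in S$.

**Lemma 3.** *Let $h(u)=2f(p,u)+\frac\eta2\|u-p\|^2$. Then*
$$\liminf_{n\to\infty}\Big(h(u_n)+\frac{d_n}{2\beta_n}\Big)\ge0.$$

*Proof.* The function $h$ is weakly lower semicontinuous and nonnegative on $S$. For any $\sigma\in\partial_2f(p,p)$ we have $h(u)\ge2\langle\sigma,u-p\rangle+\frac\eta2\|u-p\|^2$. So $h$ is bounded below and the set $\{h\le0\}$ is bounded.

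Suppose that $h(u_n)+d_n/(2\beta_n)\le-\tau<0$ along a subsequence. By (7), we may assume $d_n\ge0$ along it. Then $h(u_n)\le-\tau$, so $u_n\rightharpoonup z$ along a further subsequence. Also $0\le d_n\le-2\beta_n\inf h\to0$. Lemma 2 gives $z\in S$, whence
$$0\le h(z)\le\liminf h(u_n)\le-\tau,$$
a contradiction. ∎

**Theorem 1.** *Under Assumptions 1–3, the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $p$. In particular, under the hypotheses of [1, Theorem 1], with the step size rule (5), the set $\Omega$ is a singleton and $x_n\to P_\Omega x_0$.*

*Proof.* By Assumption 1(iii), there is $K>0$ with $\|\sigma_n\|^2\le K(1+\|u_n-p\|^2)$ for all $n$. Fix $\tau\in(0,\eta/2]$. By Lemmas 1 and 3 and Assumption 3(ii), for all large $n$,
$$d_n\ge0,\qquad h(u_n)+\frac{d_n}{2\beta_n}\ge-\tau,\qquad K\beta_n\le\tau,\qquad \eta\beta_n\le\frac12,\qquad 2\epsilon_n\le\tau\lambda\alpha_n.$$
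We consider only such $n$.

The subgradient inequality and strong monotonicity give
$$\langle\sigma_n,u_n-p\rangle\ge-f(u_n,p)\ge f(p,u_n)+\eta\|u_n-p\|^2.$$
Therefore
$$\begin{aligned}\|u_n-\beta_n\sigma_n-p\|^2&\le(1-2\eta\beta_n)\|u_n-p\|^2-2\beta_nf(p,u_n)+\tau\beta_n\big(1+\|u_n-p\|^2\big)\\ &\le(1-\eta\beta_n)\|u_n-p\|^2-\beta_nh(u_n)+\tau\beta_n\\ &\le(1-\eta\beta_n)\|w_n-p\|^2-\beta_n\Big(h(u_n)+\frac{d_n}{2\beta_n}\Big)+\tau\beta_n\\ &\le(1-\eta\beta_n)\|w_n-p\|^2+2\tau\beta_n.\end{aligned}$$
Step 4 can be written as $x_{n+1}=\delta_nw_n+(1-\delta_n)(u_n-\beta_n\sigma_n)$. Since $(1-\delta_n)\beta_n=\lambda\alpha_n$, convexity of $\|\cdot\|^2$ gives
$$\|x_{n+1}-p\|^2\le(1-\eta\lambda\alpha_n)\|w_n-p\|^2+2\tau\lambda\alpha_n. \tag{10}$$

By Step 1, $\|w_n-x_n\|\le\epsilon_n<1$, so
$$\|w_n-p\|^2\le\big(\|x_n-p\|+\epsilon_n\big)^2\le(1+\epsilon_n)\|x_n-p\|^2+2\epsilon_n.$$
Substituting this in (10) and using $2\epsilon_n\le\tau\lambda\alpha_n\le\eta\lambda\alpha_n\le\frac12$, we get
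$$\|x_{n+1}-p\|^2\le\Big(1-\frac{\eta\lambda\alpha_n}2\Big)\|x_n-p\|^2+3\tau\lambda\alpha_n.$$
Equivalently,
$$\|x_{n+1}-p\|^2-\frac{6\tau}\eta\le\Big(1-\frac{\eta\lambda\alpha_n}2\Big)\Big(\|x_n-p\|^2-\frac{6\tau}\eta\Big).$$
The factors lie in $(0,1)$, and their product tends to zero because $\sum\alpha_n=\infty$. Hence $\limsup\|x_n-p\|^2\le6\tau/\eta$. Letting $\tau\downarrow0$ gives $x_n\to p$.

Under the hypotheses of [1, Theorem 1], Remark 2 shows that this applies to every point of the nonempty set $\Omega$. A sequence has only one limit, so $\Omega=\{p\}$ and $p=P_\Omega x_0$. ∎

## 5. Examples

The first example justifies the correction in Remark 1. The second shows that Theorem 1 applies where no contraction estimate is available.

**Example 1.** Let $H=C=\mathbb R$, $B=D=0$ and $f(x,y)=g(x,y)=x(y-x)$. Take
$$\lambda=1,\quad \gamma_1=\tfrac43,\quad \delta_n=\tfrac12,\quad \alpha_n=\tfrac1{n+6},\quad \epsilon_n=\alpha_n^2,\quad x_0=x_1=1.$$
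The hypotheses of [1] hold with $\eta=c=1$, and $\Omega=\{0\}$. If $\gamma_n=\frac43$, then $s_n=-\frac13w_n$, $D_n=\mathbb R$ and $u_n=t_n=\frac{13}9w_n$. The quantity tested by the printed rule is
$$g(w_n,t_n)+g(w_n,s_n)-g(s_n,t_n)=-\tfrac8{27}w_n^2\le0.$$
So that rule keeps $\gamma_n=\frac43$ for all $n$, and $x_{n+1}=\frac19(11-13\alpha_n)w_n$. As $\alpha_n\le\frac17$, induction gives $x_{n+1}\ge w_n\ge x_n\ge1$. Thus $\{x_n\}$ does not converge to $0$.

**Example 2.** Let $H=\mathbb R$ and $f(x,y)=|y|-|x|+x(y-x)$. Then $f$ is $1$-strongly monotone and $\partial_2f(x,x)=x+\partial|\cdot|(x)$, so Assumption 1 holds with $M=1$. For every $\beta>0$, every selection of $x\mapsto x-\beta\,\partial_2f(x,x)$ is discontinuous at $0$, and hence is not a contraction. This bifunction is excluded in [1], but Theorem 1 covers it whenever Assumptions 2 and 3 hold.

## 6. Conclusion

We have proved the strong convergence theorem of [1], with its step size rule corrected, from the standard estimates for the extragradient and Tseng steps and one penalty argument. Keeping part of the strong monotonicity term in the penalized function removes the contraction estimate, the boundedness proof and the auxiliary sequence lemmas. Under Assumptions 1–3, the same proof allows any $\lambda>0$ and upper-level subgradients of linear growth.
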